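\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\sER}{\mathsf{succ}\text{-}\exists\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Undecidability and Exact Complexity of Causal Imitability\\ Under Context-Specific Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal DAG, one d-separation test tells whether an expert's reward distribution can be reproduced from demonstrations.
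Jamshidi, Akbari and Kiyavash showed that this question becomes NP-hard when the graph carries context-specific independence (CSI) labels.
We determine its exact complexity.
If the graph has even one observed variable whose domain size is unspecified, imitability is undecidable, and in fact $\Pi^0_1$-complete.
Hence no computable graphical criterion characterizes it.
If all observed domains are specified, imitability is decidable, and its complement is complete for the succinct existential theory of the reals.
It is then coNEXP-hard, and so lies outside NP and coNP unconditionally.
Both lower bounds hold for one binary action and one binary reward, with context variables that are binary, observed, and unaffected by the action.
\end{abstract}

\section{Introduction}
An imitation learner receives records of an expert's behavior and must act equally well without seeing a reward.
The standard methods either fit the expert's decision rule, as in \emph{behavioral cloning} \cite{pomerleau}, or first infer an objective, as in \emph{inverse reinforcement learning} \cite{ng}.
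Either can fail when the expert and the learner see different things \cite{dehaan,zhang}.
One would therefore like to know in advance whether a given causal structure permits imitation.

For ordinary causal diagrams this is well understood.
Zhang, Kumor and Bareinboim \cite{zhang} proved that a single action can be imitated exactly when some set of policy inputs blocks all backdoor paths from the action to the reward.
Sequential versions were developed in \cite{kumor,tagor}.

A diagram does not record that a dependence may vanish in particular circumstances.
Such \emph{context-specific independence} (CSI) relations \cite{boutilier} can be written as labels on edges \cite{pensar}, and they can change the answer.
Suppose that a driver chooses a braking style $X$ after noticing whether the road is icy ($C=1$), and that the outcome $Y$ depends on both.
Ice is recorded in the demonstrations, but the imitator cannot sense it while driving, so the path $X\leftarrow C\to Y$ cannot be blocked.
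If braking style matters only on ice, however, the policy $\pi(x)=P(x\mid C=1)$ reproduces the distribution of $Y$.

Jamshidi, Akbari and Kiyavash \cite{jak} introduced imitability under CSIs and proved that deciding it is NP-hard.
They also gave a necessary graphical condition, and an algorithm for a restricted class of context variables.
To our knowledge theirs is the best lower bound in the literature, and no upper bound was known for the general problem.
Among neighboring problems, verifying a CSI in a labeled DAG is coNP-hard \cite{corander} and identifying causal effects under CSIs is NP-hard \cite{tikka}; see \cite{mokhtarian,chen} for identification algorithms.
Li \cite{li} proved that conditional independence implication is undecidable when two Bayesian network structures are imposed at once.
Here there is only one structure, and every constraint is local to one mechanism.

This paper replaces NP-hardness by matching upper and lower bounds.
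Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:imit} states the classification and derives the lower bounds from one reduction, which turns an optimization problem over Bayesian networks into an imitation problem.
We apply it to inequalities between graph densities \cite{hn} and to succinct systems of real equations \cite{zbl}.
Section~\ref{sec:data} gives the upper bounds, together with a complete decision procedure for a given observational distribution.
Proofs are collected in Appendix~\ref{apx}.

\section{Preliminaries}\label{sec:prelim}
We mostly keep the notation of \cite{jak}.
The domain of a variable $V$ is $\Dom_V$, its parents are $\Pa(V)$, and its descendants, including $V$ itself, are $\mathbf{De}(V)$.
Sets of variables are in boldface, and $[n]=\{1,\dots,n\}$.
For a random variable $F$, an event $A$ and a set of variables $\mathbf Z$, put
\[
\E[F;A]=\E[F\,\ind\{A\}],\qquad
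\|F\|_{\mathbf Z}=\sum_{\mathbf z}\big|\E[F;\mathbf Z=\mathbf z]\big|
=\max_{\varphi:\Dom_{\mathbf Z}\to[-1,1]}\E[\varphi(\mathbf Z)F].
\]
This is a seminorm with $|\E F|\le\|F\|_{\mathbf Z}\le\max|F|$, and $\|F\|_\emptyset=|\E F|$.

A \emph{labeled DAG} (LDAG) $\G^\Lab$ is a DAG whose vertex set $\mathbf V$ is split into observed variables $\mathbf O$ and latent variables $\mathbf L$, with a list of labels on each edge.
A variable is \emph{fixed} if a finite domain for it is listed in the input, and \emph{free} otherwise.
Free variables are the usual nonparametric vertices of a causal diagram.
A \emph{bit} is a fixed variable with two values, written $\{0,1\}$ or $\{\pm1\}$ as convenient.
A \emph{label} of the edge $U\to V$ is an assignment to some fixed variables in $\Pa(V)\setminus\{U\}$.
The variables that occur in labels are the \emph{context variables} $\mathbf C(\Lab)$.

A \emph{model} $M$ of $\G^\Lab$ chooses a finite domain for every free variable and a kernel $P^M(V\mid\Pa(V))$ for every $V$.
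It must obey the labels: if two parent configurations differ only at $U$ and extend a label of $U\to V$, then they give $V$ the same distribution.
These are the kernels of structural causal models \cite{pearl} with independent noises, in which an edge is inactive whenever one of its labels holds.
Confounders are represented by latent vertices.
A model is \emph{positive} if all its kernel entries are positive.

Input size is measured with labels listed as partial assignments.
This is the encoding under which the reduction of \cite{jak} is polynomial, a label there being the falsifying assignment of a clause.
The encoding plays no role in undecidability.

The class $\Pi^0_1$ consists of the complements of recursively enumerable sets.
The class $\sER$ \cite{zbl} consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals, where the sentence is described by a Boolean circuit.
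It satisfies $\mathsf{NEXP}\subseteq\sER\subseteq\mathsf{EXPSPACE}$ \cite[Theorem 4.5]{zbl}, and it equals nondeterministic exponential time on a real RAM \cite[Lemma 2]{bdlz}.
All our reductions are many-one.

\section{Imitability}\label{sec:imit}
Let $X\in\mathbf O$ be the action and $Y\in\mathbf L\cap\mathbf{De}(X)$ the reward.
The policy space $\Pi$ consists of all kernels $\pi(X\mid\Pa^\Pi)$, for a given set $\Pa^\Pi\subseteq\mathbf O\setminus\mathbf{De}(X)$.
The intervention $do(\pi)$ replaces the kernel of $X$ by $\pi$, so that
\begin{equation}\label{eq:policy}
P^M(y\mid do(\pi))=\sum_{x\in\Dom_X}\ \sum_{\mathbf z\in\Dom_{\Pa^\Pi}}\pi(x\mid\mathbf z)\,P^M(y,\mathbf z\mid do(x)).
\end{equation}

\begin{definition}[Imitability \cite{zhang,jak}]\label{def:imit}
$P(y)$ is imitable w.r.t.\ $\langle\G^\Lab,\Pi,P(\mathbf O)\rangle$ if one policy $\pi\in\Pi$ satisfies $P^M(y\mid do(\pi))=P^M(y)$ for all $y$ and all models $M$ with $P^M(\mathbf O)=P(\mathbf O)$.
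It is imitable w.r.t.\ $\langle\G^\Lab,\Pi\rangle$ if this holds for every $P(\mathbf O)$, that is, if an imitating policy can be chosen as a function of the observational distribution.
\end{definition}

Unless a distribution is named, imitability refers to the second notion.

\subsection{Complexity of Imitability with CSIs}
Our main result is the following classification.

\begin{theorem}\label{thm:main}
Consider the problem of deciding whether $P(y)$ is imitable w.r.t.\ $\langle\G^\Lab,\Pi\rangle$.
\begin{enumerate}
\item[(i)] The problem is $\Pi^0_1$-complete, and hence undecidable. It remains so on instances with exactly one free observed variable.
\item[(ii)] On instances with no free observed variable, the problem is complete for $\mathsf{co}\text{-}\sER$ under polynomial-time reductions. It remains so when every variable is a bit and only $Y$ is latent.
\end{enumerate}
In both lower bounds, $X$ and $Y$ are bits, $\mathbf{De}(X)=\{X,Y\}$, and all context variables are observed bits outside $\mathbf{De}(X)$.
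Moreover, each non-imitable instance produced by the reductions has a positive model in which every policy earns a strictly smaller expected reward than the expert.
\end{theorem}

By the last sentence, the lower bounds survive several weakenings of Definition~\ref{def:imit}.
One may assume positivity, let the policy depend on the entire model, or ask only for an expected reward at least as large as the expert's.

\begin{corollary}\label{cor:nocalc}
No sound proof system with algorithmically checkable proofs certifies every imitable instance.
For LDAGs whose variables are all bits, imitability is coNEXP-hard and belongs to neither NP nor coNP.
\end{corollary}

In \cite{jak}, a context-by-context backdoor test is given as sufficient when $\Pa(\mathbf C(\Lab))\subseteq\mathbf C(\Lab)$.
The policy built there branches on the value of $\mathbf C(\Lab)$, so that result presupposes $\mathbf C(\Lab)\subseteq\Pa^\Pi$.
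Our instances are outside its scope.
As with the icy road, some of their context variables appear in the demonstrations but are unavailable to the policy.

\subsection{From Optimization to Imitability}
Labels cannot prescribe a mechanism.
They can only force some of its rows to coincide.
Our first step shows that they can impose any efficiently computable pattern of coincidences.
A \emph{circuit} is a nonempty sequence of gates, each a Boolean function of at most two inputs or earlier gates, with some gates marked as outputs.

\begin{definition}[Keyed network]
A keyed network is a DAG of bits and free variables.
Each variable $V$ has a circuit that maps the values of its bit parents to a string, called its key.
For each key $k$, a set of free parents is said to be read; the nonempty sets are listed explicitly.
A parameter $\theta$ chooses finite domains for the free variables and, for each $V$ and $k$, an arbitrary kernel $\theta_{V,k}$ for $V$ given the parents that are read.
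Each variable is drawn from the kernel selected by its key.
\end{definition}

\begin{lemma}\label{lem:labels}
Let the parents of $V$ be split into a set of bits $\mathbf B$ and a set $\mathbf S$.
Let a circuit with $s$ gates compute a key $\kappa(\mathbf b)$, and let sets $\mathbf S_k\subseteq\mathbf S$ be given.
In polynomial time, one can add root bits $\mathbf T=(T_1,\dots,T_s)$ and $\mathbf D=(D_1,\dots,D_s)$ as parents of $V$, and label the edges into $V$, with the following effect.
The restrictions to $\mathbf T=\mathbf 0$ of the kernels obeying the labels are exactly the kernels of the form
\begin{equation}\label{eq:keyed}
P(V\mid\mathbf b,\mathbf s,\mathbf T=\mathbf 0,\mathbf d)=\theta_{k}\big(V\mid(\mathbf s)_{\mathbf S_k}\big),\qquad k=\kappa(\mathbf b).
\end{equation}
No label mentions a variable of $\mathbf S$.
\end{lemma}

We will make imitation trivial whenever $\mathbf T\ne\mathbf 0$.
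What remains is a contest between two observers of a keyed network.

\begin{definition}[Guessing game]
A guessing game consists of a keyed network, a set $\mathbf Z$ of its variables called the view, and circuits that compute from its bits a signal $\rho\in\{\pm1\}$ and a target $\sigma\in\{-1,0,1\}$.
The view dominates under a parameter if
\begin{equation}\label{eq:dom}
\E[\rho\,w(\sigma)]\le\|w(\sigma)\|_{\mathbf Z}\qquad\text{for all } w(\sigma)=\alpha\sigma+\beta\sigma^2,\quad \alpha,\beta\in\mathbb R .
\end{equation}
\end{definition}

The expert will see $\rho$, the imitator will see $\mathbf Z$, and the action will matter only when $\sigma\neq0$.
Condition \eqref{eq:dom} is a case of Blackwell's comparison of experiments \cite{blackwell}, and part (a) below uses the separation argument of that theory.

\begin{lemma}\label{lem:game}
From a guessing game one can compute in polynomial time an instance $\langle\G^\Lab,\Pi\rangle$ such that:
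\begin{enumerate}
\item[(a)] if the view dominates under every parameter, then $P(y)$ is imitable;
\item[(b)] if $\E[\rho\sigma]>\|\sigma\|_{\mathbf Z}$ under some parameter, then some positive model has $P(Y=1\mid do(\pi))<P(Y=1)$ for all $\pi\in\Pi$.
\end{enumerate}
Here $X$ and $Y\in\{0,1\}$ are bits, $\mathbf{De}(X)=\{X,Y\}$, and the context variables are observed bits outside $\mathbf{De}(X)$.
The free variables are those of the game.
The only latent variables are $Y$ and the free variables outside the view.
\end{lemma}

We now define the optimization problem to be encoded.

\begin{definition}[Test system]
A test system consists of positive integers $m$ and $K$, written in binary, and a keyed network whose circuits take an additional input $j\in[m]$.
It has at most one distinguished free variable $Z$, and a circuit that computes a score $s_j\in\{-1,0,1\}$ from $j$ and the bits.
For a parameter $\theta$, let $P_j^\theta$ be the law of the network on input $j$, and define
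\[
\cost_j(\theta)=\|s_j\|_Z\ \text{ under }P^\theta_j,\qquad \cost(\theta)=\sum_{j=1}^m\cost_j(\theta).
\]
If there is no distinguished variable, $\cost_j(\theta)=|\E s_j|$.
The system is feasible if $\cost(\theta)<K$ for some $\theta$.
\end{definition}

The intended game draws a uniform public lottery.
On $2K$ of its outcomes the expert knows the target and the imitator does not.
On two outcomes for each $j$, the imitator gains $\cost_j(\theta)$ over the expert.
The difficulty is that the lottery is itself part of the model, so a model could put all its mass on outcomes that favor the expert.
We prevent this by routing the expert's advantage through a path of colliders.
Let $\mathbf e_i$ be the $i$th unit vector.

\begin{lemma}\label{lem:collider}
Consider any distribution that factorizes over
$U_0\to R_1\leftarrow U_1\to\cdots\to R_q\leftarrow U_q$,
with $U_i\in\{\pm1\}$ and $R_i\in\{0,1\}$.
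For $w:\{\pm1\}\to[-1,1]$, let
\[
g=\E[U_0\,w(U_q);\mathbf R=\mathbf 0]-\big|\E[w(U_q);\mathbf R=\mathbf 0]\big|.
\]
Then $g\le P(\mathbf R=\mathbf 0)$, and $g\le2P(\mathbf R=\mathbf e_i)$ for every $i\in[q]$.
\end{lemma}

Thus an advantage of $g$ on the event $\mathbf R=\mathbf 0$ forces mass at least $g/2$ onto each of $q$ other events.
We use those events to audit the lottery, so that any bias gives the imitator at least as much as it gives the expert.
The resulting reduction is exact.

\begin{proposition}\label{prop:reduction}
From a test system one can compute in polynomial time a guessing game with the following properties.
If the system is infeasible, the view dominates under every parameter.
If it is feasible, then $\E[\rho\sigma]>\|\sigma\|_{\mathbf Z}$ under some parameter.
The game has the same free variables as the system, and only the distinguished one is in the view.
\end{proposition}

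It remains to show that feasibility is hard.
For finite simple graphs $F$ and $G$, let $t(F;G)$ be the probability that a uniformly random map $V(F)\to V(G)$ is a homomorphism.
Hatami and Norine \cite[Theorem 2.12]{hn} proved that it is undecidable, given graphs $F_l$ and integers $a_l$, whether
\begin{equation}\label{eq:hn}
\textstyle\sum_l a_l\,t(F_l;G)\ge0\quad\text{for every graph }G .
\end{equation}
Their proof is a many-one reduction from the unsolvability of Diophantine equations, so this problem is $\Pi_1^0$-hard.

\begin{proposition}\label{prop:hn}
From $(F_l,a_l)_l$ one can compute a test system, with a distinguished variable, that is infeasible if and only if \eqref{eq:hn} holds.
\end{proposition}

\begin{proposition}\label{prop:etr}
Feasibility of test systems without free variables is $\sER$-hard.
\end{proposition}

\section{Leveraging Finite Certificates for Deciding Imitability}\label{sec:data}
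Imitation can fail even if each model separately admits a good policy, because models with the same observational distribution may need different policies.
The next lemma bounds the number of models needed to witness a failure, and the size of their latent domains.
The second bound adapts the Carath\'eodory argument of Rosset, Gisin and Wolfe \cite{rgw} so that labels are preserved.

\begin{lemma}\label{lem:cert}
Fix the domains of the observed variables, and put
\[
N=|\Dom_X|\,|\Dom_{\Pa^\Pi}|,\qquad N^*=1+(|\Dom_X|+1)(|\Dom_{\mathbf O}|+N+2)^{|\mathbf V|}.
\]
Call a model small if each free latent variable has exactly $N^*$ values.
\begin{enumerate}
\item[(a)] For every model and every value $y$, some small model has the same $P(\mathbf O)$, the same $P(y)$, and the same $P(y,\mathbf z\mid do(x))$ for all $x$ and all $\mathbf z\in\Dom_{\Pa^\Pi}$.
\item[(b)] Imitability w.r.t.\ $\langle\G^\Lab,\Pi,P(\mathbf O)\rangle$ fails if and only if there are small models $M_0,\dots,M_N$ inducing $P(\mathbf O)$, values $y_0,\dots,y_N$, and reals $r_0,\dots,r_N$ with
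\begin{equation}\label{eq:cert}
\sum_i r_iP^{M_i}(y_i)>\sum_{\mathbf z}\max_x\sum_ir_iP^{M_i}(y_i,\mathbf z\mid do(x)).
\end{equation}
\end{enumerate}
\end{lemma}

Searching for such a certificate gives both upper bounds in Theorem~\ref{thm:main}.
The lemma also applies to the data-dependent problem, for which \cite{jak} gives a sound algorithm.

\begin{corollary}\label{cor:data}
Given $\G^\Lab$, $\Pi$ and a finite table $P(\mathbf O)$ with rational entries, an algorithm decides imitability w.r.t.\ $\langle\G^\Lab,\Pi,P(\mathbf O)\rangle$.
In the imitable case it returns an imitating policy with algebraic entries.
\end{corollary}

\section{Conclusion}
Imitability under CSIs is $\mathsf{co}\text{-}\sER$-complete when the observed domains are specified, and $\Pi^0_1$-complete as soon as one of them is not.
Complete computable criteria can therefore exist only for restricted classes of LDAGs.
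Our hard instances have unbounded in-degree, and they use context variables that the policy cannot see.
We leave open the complexity under bounded in-degree, and the complexity when $\mathbf C(\Lab)\subseteq\Pa^\Pi$ but context variables may have arbitrary parents.

\appendix
\section{Technical Proofs}\label{apx}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:labels}}]
As in the usual Tseitin encoding, $D_i$ stands for the value of gate $i$.
The arguments of gate $i$ are then variables in $\mathbf B\cup\{D_1,\dots,D_{i-1}\}$.
Let $\mathbf D_{\rm out}$ be the variables of the output gates.
Use the following labels.
\begin{enumerate}
\item[(L1)] On $D_i\to V$: the label $T_i=0$.
\item[(L2)] On $T_i\to V$: one label for each assignment to the arguments of gate $i$. It consists of that assignment, the resulting value of the gate for $D_i$, and $T_1=\dots=T_{i-1}=1$.
\item[(L3)] On every edge from $\mathbf B\cup(\mathbf D\setminus\mathbf D_{\rm out})$: the label $\mathbf T=\mathbf 1$.
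\item[(L4)] On $S\to V$, for $S\in\mathbf S$: labels that together cover exactly the configurations with $\mathbf T=\mathbf 1$ and $S\notin\mathbf S_{\mathbf D_{\rm out}}$.
\end{enumerate}
The keys that read $S$ are listed.
Every other key has a shortest prefix that is not a prefix of a listed one, and these prefixes give polynomially many labels for (L4).

Suppose that a kernel obeys the labels, and start at $(\mathbf b,\mathbf s,\mathbf 0,\mathbf d)$.
For $i=1,\dots,s$ in turn, set $D_i$ to the true value of gate $i$ on input $\mathbf b$, and then set $T_i=1$.
By (L1) and (L2), neither move changes the distribution of $V$.
At the end, $\mathbf T=\mathbf 1$ and $\mathbf D_{\rm out}=\kappa(\mathbf b)$.
By (L3) and (L4), the distribution there depends only on $k=\kappa(\mathbf b)$ and $(\mathbf s)_{\mathbf S_k}$.
This is \eqref{eq:keyed}.

Conversely, let kernels $\theta_k$ be given, chosen arbitrarily for strings outside the range of $\kappa$.
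For any parent configuration define $\hat d_i$ recursively.
If $T_i=1$, then $\hat d_i=d_i$.
If $T_i=0$, then $\hat d_i$ is gate $i$ evaluated on $\mathbf b,\hat d_1,\dots,\hat d_{i-1}$.
Give $V$ the distribution $\theta_k(V\mid(\mathbf s)_{\mathbf S_k})$ with $k=\hat{\mathbf d}_{\rm out}$.
At $\mathbf T=\mathbf 0$ this is \eqref{eq:keyed}.

If $T_i=0$, then $\hat{\mathbf d}$ does not depend on $d_i$, which gives (L1).
Under a label in (L2), we have $\hat d_l=d_l$ for $l<i$, so $\hat d_i=d_i$ for both values of $T_i$.
Hence $\hat{\mathbf d}$ does not depend on $T_i$ there.
At $\mathbf T=\mathbf 1$ we have $\hat{\mathbf d}=\mathbf d$, which gives (L3) and (L4).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:game}}]
Add three bits $Q,X\in\{\pm1\}$ and $Y\in\{0,1\}$ to the network.
The parents of $Q$ are the bits of the network, and its key is $\rho$.
The parent of $X$ is $Q$.
The parents of $Y$ are the bits of the network and $X$.
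Its key is $\sigma$, and it reads $X$ exactly when $\sigma\ne0$.

Apply Lemma~\ref{lem:labels} to every variable except $X$.
Take $\mathbf S=\{X\}$ for $Y$, and take $\mathbf S$ to be the set of free parents otherwise.
From now on, $\mathbf T$ denotes all the added variables $T_i$ together.
For each $T\in\mathbf T$, add the edge $T\to X$ and put the label $T=1$ on $Q\to X$.
Let $\Pa^\Pi=\mathbf Z\cup\mathbf T$.
Declare $Y$ and the free variables outside $\mathbf Z$ latent, and all others observed.
The structural claims of the lemma now hold.

\textbf{Part (a).}
Fix a model.
We define $\pi$ from $P(\mathbf O)$ so that the law of $Y$ is preserved conditionally on each value $\mathbf t$ of $\mathbf T$ with positive probability.
This suffices, because the law of $\mathbf T$ is not affected by $do(\pi)$.

If $\mathbf t\ne\mathbf 0$, the kernel of $X$ does not depend on $Q$, and so equals $P(X\mid\mathbf t)$.
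The policy uses this same kernel.

Now condition on $\mathbf T=\mathbf 0$.
Since $\mathbf T$ consists of roots, Lemma~\ref{lem:labels} has three consequences.
The network follows some parameter.
The action depends on the network only through a kernel $\psi(x\mid\rho)$.
The kernel of $Y$ depends only on $(\sigma,X)$, and it ignores $X$ if $\sigma=0$.

The set
\[
\big\{(\E[\varphi(\mathbf Z)\sigma],\ \E[\varphi(\mathbf Z)\sigma^2])\ :\ \varphi:\Dom_{\mathbf Z}\to[-1,1]\big\}\subseteq\mathbb R^2
\]
is compact and convex.
Its support function at $(\alpha,\beta)$ is $\|\alpha\sigma+\beta\sigma^2\|_{\mathbf Z}$.
By \eqref{eq:dom}, it contains the point $(\E[\rho\sigma],\E[\rho\sigma^2])$.
Let $\varphi$ be the function of least Euclidean norm that attains this point.
Since $\ind\{\sigma=v\}=(\sigma^2+v\sigma)/2$ for $v=\pm1$, we have
\[
\E[\varphi(\mathbf Z);\sigma=v]=\E[\rho;\sigma=v]\qquad(v=\pm1).
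\]
The policy draws $\rho'\in\{\pm1\}$ with mean $\varphi(\mathbf Z)$, and then draws $X$ from $\psi(\cdot\mid\rho')$.
By the last display, $P(\rho'=r,\sigma=v)=P(\rho=r,\sigma=v)$ for $r,v\in\{\pm1\}$.
Hence $P(X=x,\sigma=v)$ is unchanged for $v=\pm1$, and so is the law of $Y$.

Both $\rho$ and $\sigma$ are known functions of observed variables.
Thus $P(\mathbf O)$ determines $\varphi$, and it determines $\psi(\cdot\mid r)$ whenever $P(\rho=r)>0$.
If $P(\rho=r)=0$, then $P(\rho'=r,\sigma\ne0)=0$, and we may use the uniform distribution in place of $\psi(\cdot\mid r)$.

\textbf{Part (b).}
Let $\mathbf T=\mathbf 0$ almost surely.
By Lemma~\ref{lem:labels}, there is a model in which, on $\mathbf T=\mathbf 0$, the network follows the given parameter, $X=Q=\rho$, and $Y=\ind\{X\sigma=1\}$.
On $\mathbf T\neq\mathbf 0$, let $X$ be constant.
Since $Y=(\sigma^2+X\sigma)/2$, every policy satisfies
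\[
P(Y=1\mid do(\pi))\le\tfrac12\big(\E\sigma^2+\|\sigma\|_{\mathbf Z}\big)<\tfrac12\big(\E\sigma^2+\E[\rho\sigma]\big)=P(Y=1).
\]
Mix every kernel with the uniform kernel, using a small positive weight.
The labels still hold, and the model becomes positive.
The strict inequality persists by continuity, because the maximum of \eqref{eq:policy} is attained among finitely many deterministic policies.
\end{proof}

Part (a) never uses the domains of $Q$, $X$ and $Y$, so these variables could be declared free.
Every other bit can be made to occur in a label by adding a redundant gate.
Undecidability therefore also holds under the convention that only context variables have specified domains.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:collider}}]
The first bound follows from $|w|\le1$.
For the second, fix $i$ and put, for $u=\pm1$,
\[
a_u=\E[w(U_q);U_0=u,\mathbf R=\mathbf 0],\qquad a'_u=\E[w(U_q);U_0=u,\mathbf R=\mathbf e_i].
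\]
The variables to the left of $R_i$ are jointly independent of those to its right.
Therefore
\[
a_u+a'_u=P(U_0=u,\ R_l=0\text{ for }l<i)\cdot\E[w(U_q);R_l=0\text{ for }l>i].
\]
These two numbers do not have opposite signs, so
\[
\sum_u|a_u|\le\Big|\sum_u(a_u+a'_u)\Big|+\sum_u|a'_u|\le\Big|\sum_ua_u\Big|+2\sum_u|a'_u|.
\]
Finally, $g\le\sum_u|a_u|-|\sum_ua_u|$ and $\sum_u|a'_u|\le P(\mathbf R=\mathbf e_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:reduction}}]
Let $b$ be least with $2^b\ge2m+2K$, and let $q=20(b+1)$.
The game contains the path of Lemma~\ref{lem:collider}, with unrestricted kernels.
It also contains root bits $\mathbf H=(H_1,\dots,H_b)$ and lottery bits $\mathbf I=(I_1,\dots,I_b)$, all with values in $\{\pm1\}$.

An \emph{audit} is one of the $2(b+1)$ functions
\[
\pm\ind\{\mathbf I\ne\mathbf H\},\quad\pm H_1,\ \dots,\ \pm H_b .
\]
Let $c_1,\dots,c_{q/2}$ list each audit five times.
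Call $\mathbf e_{2l-1}$ and $\mathbf e_{2l}$ \emph{blind} if $c_l=\pm H_k$ for some $k$.
No other value of $\mathbf R$ is blind.
The parents of $I_k$ are $\mathbf R$ and $H_k$.
Its key is a special symbol if $\mathbf R$ is blind, and the value of $H_k$ otherwise.

Name the first $2m$ values of $\mathbf I$ as $(j,+)$ and $(j,-)$, for $j\in[m]$.
Call the next $2K$ values \emph{prizes}.
Include the variables of the test system, with $\mathbf I$ as additional parents.
They run on input $j$ if $\mathbf I=(j,\pm)$, and on input $1$ otherwise.
The view $\mathbf Z$ consists of $\mathbf R$, $\mathbf I$, and $Z$ if it exists.
The signal and the target are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Event & $\rho$ & $\sigma$\\
\midrule
$\mathbf R=\mathbf 0$, $\mathbf I$ a prize & $U_0$ & $U_q$\\
$\mathbf R=\mathbf 0$, $\mathbf I=(j,\pm)$ & $\pm1$ & $s_j$\\
$\mathbf R=\mathbf e_{2l-1}$ & $+1$ & $c_l$\\
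$\mathbf R=\mathbf e_{2l}$ & $-1$ & $c_l$\\
otherwise & $+1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All circuits can be built in polynomial time.

\textbf{Feasible case.}
Use a parameter $\theta$ with $\cost(\theta)<K$ for the test variables.
Let all $U_i$ and $H_k$ be uniform.
On the path use the standard parity model $R_i=\ind\{U_{i-1}\ne U_i\}$, so that $\mathbf R$ is uniform.
Let $\mathbf I$ be constant if $\mathbf R$ is blind, and equal to $\mathbf H$ otherwise.

On the event in the first row, $U_0=U_q$ is uniform and independent of the view.
This row contributes $2^{1-q-b}K$ to $\E[\rho\sigma]$ and nothing to $\|\sigma\|_{\mathbf Z}$.
The two events of test $j$ cancel in $\E[\rho\sigma]$, and they contribute $2^{1-q-b}\cost_j(\theta)$ to $\|\sigma\|_{\mathbf Z}$.
On an audit event, $\rho$ is constant, and $\sigma$ is either zero or a fair sign independent of the view.
So audits contribute to neither quantity.
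Hence
\[
\E[\rho\sigma]-\|\sigma\|_{\mathbf Z}=2^{1-q-b}(K-\cost(\theta))>0.
\]

\textbf{Infeasible case.}
Fix any parameter of the game, and let $\theta$ be its restriction to the test variables.
Three facts follow from the construction.
\begin{itemize}
\item Given $\mathbf R$, the vector $(U_0,\dots,U_q)$ is independent of all remaining variables.
\item The law of $(\mathbf H,\mathbf I)$ given $\mathbf R=\mathbf r$ is one fixed law $P_*$ for all non-blind $\mathbf r$. The law of $\mathbf H$ is the same product law for all $\mathbf r$.
\item Given $\mathbf R=\mathbf 0$ and $\mathbf I=(j,\pm)$, the test variables have law $P_j^\theta$.
\end{itemize}
Let $\lambda$ be the law of $\mathbf I$ under $P_*$.
Put $\mu=P_*(\mathbf I\ne\mathbf H)$ and $\eta_k=\E H_k$.

By homogeneity it suffices to prove \eqref{eq:dom} when $|\alpha|+|\beta|=1$.
Then $|w|\le1$ and $w(0)=0$.
Let $g$ be as in Lemma~\ref{lem:collider}, let $\gamma_j=\|w(s_j)\|_Z\in[0,1]$ under $P_j^\theta$, and let
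$\Gamma=\E[\rho w(\sigma)]-\|w(\sigma)\|_{\mathbf Z}$.

The events in the table are determined by the view, so $\Gamma$ is the sum of their contributions.
Merging values of the view can only decrease $\|\cdot\|_{\mathbf Z}$.
We merge the prize event into one cell, and likewise each event $\mathbf R=\mathbf e_i$.
The prize event then contributes $\lambda(\text{prizes})\,g$.
The remaining events come in pairs with opposite signals.
For each pair we use
\[
(p-p')a-(p+p')c\le-2\min(p,p')\,c\qquad(p,p'\ge0,\ |a|\le c).
\]
Write $\lambda_j=\min\{\lambda(j,+),\lambda(j,-)\}$. We obtain
\begin{align*}
\Gamma\le{}&\lambda(\text{prizes})\,g-2P(\mathbf R=\mathbf 0)\sum_j\lambda_j\gamma_j\\
&-2\sum_l\min\{P(\mathbf R=\mathbf e_{2l-1}),P(\mathbf R=\mathbf e_{2l})\}\,|\E_*w(c_l)| .
\end{align*}
If $g\le0$, then $\Gamma\le0$.
Assume $g>0$.
By Lemma~\ref{lem:collider},
\begin{equation}\label{eq:gamma}
\Gamma\le g\Big(\lambda(\text{prizes})-2\sum_j\lambda_j\gamma_j-5\Theta\Big),
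\end{equation}
where $\Theta$ is the sum of $|\E_*w(c)|$ over the $2(b+1)$ distinct audits $c$.

The identity $|a+a'|+|a-a'|=2\max(|a|,|a'|)$ gives
\[
\Theta=2\max(|\alpha|,|\beta|)\,\mu+\sum_{k=1}^b2\max(|\alpha\eta_k|,|\beta|).
\]
Here $2\max(|\alpha|,|\beta|)\ge1$, and $2\max(|\alpha\eta_k|,|\beta|)\ge|\alpha||\eta_k|+|\beta|\ge|\eta_k|$.
Thus $\Theta\ge\mu+\sum_k|\eta_k|$, and also $\Theta\ge2|\beta|$.

The first of these bounds controls the lottery.
In $\ell_1$ distance, $\lambda$ is within $2\mu$ of the law of $\mathbf H$, which is within $\sum_k|\eta_k|$ of uniform.
So
\[
\delta:=\sum_{\mathbf i}|\lambda(\mathbf i)-2^{-b}|\le2\Theta .
\]
The second bound controls $w$.
Choose $\varsigma\in\{\pm1\}$ with $\varsigma\alpha\ge0$.
Then $|\alpha-\varsigma|=|\beta|$, so $|w(s_j)-\varsigma s_j|\le2|\beta|$.
It follows that $\gamma_j\ge\cost_j(\theta)-\Theta$.

We have $\lambda_j\ge2^{-b}-|\lambda(j,+)-2^{-b}|-|\lambda(j,-)-2^{-b}|$.
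Using also $0\le\gamma_j\le1$ and $2m\le2^b$, we get
\begin{align*}
\lambda(\text{prizes})-2\sum_j\lambda_j\gamma_j
&\le2^{1-b}\Big(K-\sum_j\gamma_j\Big)+2\delta\\
&\le2^{1-b}(K-\cost(\theta))+\Theta+4\Theta .
\end{align*}
Now \eqref{eq:gamma} gives $\Gamma\le2^{1-b}g\,(K-\cost(\theta))\le0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hn}}]
Choose $n\ge3$ so that every $F_l$ can be placed on a subset of $[n]$.
For a graph $B$ on $[n]$, let
\[
f(B)=\sum_la_l\,\ind\{E(F_l)\subseteq E(B)\}.
\]
Put $K=1+\sum_l|a_l|$ and $\Lambda=12Kn^2$.
The function $f$ is integer-valued, and $|f|\le K$.

The network has the following variables.
\begin{itemize}
\item Free roots $S_1,\dots,S_n$ and a root bit $J\in\{\pm1\}$, all with constant keys.
\item Bits $B_{ik}=B_{ki}\in\{0,1\}$ for $i<k$, with constant keys, where $B_{ik}$ reads $S_i$ and $S_k$. They form a random graph $B$.
\item The distinguished free variable $Z$. It has a key $i\in[n]$ and reads only $S_i$.
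\item A bit $B^*\in\{0,1\}$. It has a key $k\in[n]$ and reads only $Z$ and $S_k$.
\end{itemize}
The tests are listed below. Unspecified keys equal $1$.
\begin{enumerate}
\item[(T1)] For each $r\in[2K]$, one test with score $\ind\{f(B)+K\ge r\}$.
\item[(T2)] For each ordered pair $i\ne k$, $\Lambda$ copies of the test in which $Z$ has key $i$, $B^*$ has key $k$, and the score is $\ind\{B^*\ne B_{ik}\}$.
\item[(T3)] For each $i$, $\Lambda$ copies of the test in which $Z$ has key $i$ if $J=1$ and key $1$ otherwise, and the score is $J$.
\end{enumerate}
The cost of a nonnegative score is its mean.
So the tests (T1) cost $K+\E f(B)$ in total.

\textbf{Only if part.}
Suppose that $G$ violates \eqref{eq:hn}.
Let each $S_i$ be uniform on $V(G)$, and let $J$ be fair.
Let $Z$ copy the variable that it reads.
Let $B_{ik}$ and $B^*$ indicate whether the two vertices that they read are adjacent in $G$.
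Then (T2) and (T3) cost nothing, and the total cost is $K+\sum_la_lt(F_l;G)<K$.

\textbf{If part.}
Assume \eqref{eq:hn} and fix a parameter $\theta$.
Let $\varepsilon$ be the largest cost of a test in (T2).
Let $\nu_i$ be the law of $Z$ under key $i$, put $\nu=\nu_1$, and let $\tau=\max_i\frac12\|\nu_i-\nu\|_1$.

With $p=P(J=1)$, test (T3) for $i$ costs $c=\|p\nu_i-(1-p)\nu\|_1$, and $c\ge|2p-1|$.
Since
\[
\tfrac12(\nu_i-\nu)=p\nu_i-(1-p)\nu-(p-\tfrac12)(\nu_i+\nu),
\]
we have $\frac12\|\nu_i-\nu\|_1\le2c$. Therefore
\begin{equation}\label{eq:costlow}
\cost(\theta)\ge K+\E f(B)+\Lambda(\varepsilon+\tau/2).
\end{equation}
We show that $B$ is close in law to a graph drawn from one symmetric kernel with i.i.d.\ vertex types.

Take independent pairs $(S_i,Z_i)$ for $i\in[n]$, where $Z_i$ is drawn from $\theta_{Z,i}(\cdot\mid S_i)$.
Define
\[
u_{ik}=P(B_{ik}=1\mid S_i,S_k),\qquad h_k(z,s)=\theta_{B^*,k}(1\mid z,s),
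\]
\[
W_k(z,z')=\E[h_k(z,S_k)\mid Z_k=z'],
\]
with $W_k(z,z')=0$ if $\nu_k(z')=0$.
Independent bits with means $u$ and $h$ differ with probability at least $|u-h|$.
So the tests (T2) for $(i,k)$ and $(k,i)$ give
\[
\E|u_{ik}-h_k(Z_i,S_k)|\le\varepsilon,\qquad\E|u_{ik}-h_i(Z_k,S_i)|\le\varepsilon .
\]
Hence $h_k(Z_i,S_k)-h_i(Z_k,S_i)$ has $L_1$ norm at most $2\varepsilon$.
Its conditional expectation given $(S_i,Z_i,Z_k)$ is $W_k(Z_i,Z_k)-h_i(Z_k,S_i)$.
Its conditional expectation given $(Z_i,Z_k)$ is $W_k(Z_i,Z_k)-W_i(Z_k,Z_i)$.
Conditional expectation does not increase the $L_1$ norm, so
\begin{equation}\label{eq:W}
\E|u_{ik}-W_k(Z_i,Z_k)|\le3\varepsilon,\qquad\E|W_k(Z_i,Z_k)-W_i(Z_k,Z_i)|\le2\varepsilon .
\end{equation}

Write $|\cdot|_\nu$ for the norm of $L_1(\nu\otimes\nu)$, and $W_i^\top(z,z')=W_i(z',z)$.
Passing between $\nu_i\otimes\nu_k$ and $\nu\otimes\nu$ changes the mean of a $[0,1]$-valued function by at most $2\tau$.
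Thus
\[
|W_k-W_i^\top|_\nu\le2(\varepsilon+\tau)\qquad(i\ne k).
\]
Let $k\ge2$.
The case $i=1$ bounds $|W_k-W_1^\top|_\nu$.
Comparing both $W_k$ and $W_1$ with $W_i^\top$, for some $i\notin\{1,k\}$, gives $|W_k-W_1|_\nu\le4(\varepsilon+\tau)$.
So the symmetric kernel $W=(W_1+W_1^\top)/2$ satisfies $|W_k-W|_\nu\le3(\varepsilon+\tau)$.
Changing the measure back and using \eqref{eq:W}, we find
\[
\E|u_{ik}-W(Z_i,Z_k)|\le6\varepsilon+5\tau\qquad(i<k).
\]

Let $G_r$ be the random graph on $[r]$ whose vertices have i.i.d.\ types from $\nu$, and whose edges are conditionally independent with probabilities given by $W$.
Couple the edges of $B$ with edges of probabilities $W(Z_i,Z_k)$, and then replace each $\nu_i$ by $\nu$.
This shows that the total variation distance between $B$ and $G_n$ is at most
\[
\tbinom n2(6\varepsilon+5\tau)+n\tau\le3n^2(\varepsilon+\tau).
\]
A uniform map from $V(F_l)$ to $[r]$ is injective with probability tending to one as $r\to\infty$.
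Hence \eqref{eq:hn} implies
\[
\E f(G_n)=\lim_{r\to\infty}\E\sum_la_l\,t(F_l;G_r)\ge0 .
\]
Since $|f|\le K$, we conclude that $\E f(B)\ge-6Kn^2(\varepsilon+\tau)$.
By \eqref{eq:costlow} and the choice of $\Lambda$, $\cost(\theta)\ge K$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:etr}}]
By \cite[Lemma 6.4]{zbl}, the following problem is $\sER$-complete.
Boolean circuits describe equations of the forms $x_a=1/8$, $x_a+x_{a'}=x_{a''}$ and $x_ax_{a'}=x_{a''}$, by mapping the binary index of an equation to the indices of its unknowns.
One asks for a solution with all unknowns in $[-1/8,1/8]$.

After scaling the unknowns by $8$, we seek a common zero in $[-1,1]^n$ of polynomials $p_l$ of the forms
\[
x_a-1,\qquad x_a+x_{a'}-x_{a''},\qquad x_ax_{a'}-8x_{a''}.
\]
By adding unused unknowns, assume that $n\ge2$ and that there are at most $n$ polynomials.
Let $v=\min_{x\in[-1,1]^n}\sum_l|p_l(x)|$.

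\textbf{A strict threshold.}
We use the bound of \cite[Theorem 1]{jpt}.
It concerns a compact connected component of a basic closed semialgebraic set in $\mathbb R^n$, $n\ge2$, given by $r$ constraints.
The constraints and the objective are integer polynomials of degree at most an even number $d$, with coefficients at most $H$ in absolute value.
If the minimum of the objective is nonzero, then its absolute value is at least
\[
\big(2^{4-n/2}\max\{H,2n+2r\}\,d^n\big)^{-n2^nd^n}.
\]
Apply this to $\sum_lp_l^2$ on the cube, with $d=4$, $r=2n$ and $H=81n$.
Since $\sum_l|p_l|\ge(\sum_lp_l^2)^{1/2}$, there is an absolute integer constant $c$ such that either $v=0$ or $v\ge2^{1-2^{h}}$, where $h=cn$.

We produce this small number by the standard device of repeated squaring.
Add unknowns $y_0,\dots,y_h\in[-1,1]$ and the polynomials
\[
y_0-1,\qquad2y_{k+1}-y_k^2\quad(0\le k<h),\qquad1-y_h .
\]
Let $\epsilon_k=2^{1-2^k}$, so that $\epsilon_0=1$ and $\epsilon_{k+1}=\epsilon_k^2/2$.
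The map $y\mapsto y^2/2$ is $1$-Lipschitz on $[-1,1]$, so induction gives
\[
|y_h-\epsilon_h|\le|y_0-1|+\sum_{k<h}|2y_{k+1}-y_k^2| .
\]
The absolute values of the new polynomials therefore sum to at least $1-\epsilon_h$, with equality at $y_k=\epsilon_k$.

Rename the enlarged list as $p_1,\dots,p_L$, and the enlarged vector of unknowns as $x$.
The minimum of $\sum_l|p_l(x)|$ over the cube is $1-\epsilon_h+v$.
It is less than $1$ exactly when $v=0$.

\textbf{The test system.}
Write each $p_l$ as a sum of $16$ terms, each of which is $0$ or a monomial of degree at most two with coefficient $\pm1$.
As in \cite{zbl}, we store the unknowns in conditional probability tables.
The network has root bits $J_1,\dots,J_4$ with constant keys, and bits $A,A'$ whose keys are indices of unknowns.
All six take values in $\{\pm1\}$.
Let $K=1$, and use the following tests. Unspecified keys equal $1$.
\begin{enumerate}
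\item[(T4)] For each $l$, $16$ copies of the test in which $(J_1,\dots,J_4)$ selects a term of $p_l$.
For a term $\pm x_ax_{a'}$, the keys of $A,A'$ are $a,a'$, and the score is $\pm AA'$.
For a term $\pm x_a$, the key of $A$ is $a$, and the score is $\pm A$.
A constant term is its own score.
\item[(T5)] For each index $a$, $32L$ copies of the test with both keys equal to $a$ and score $(A-A')/2$.
\item[(T6)] For each $k\in[4]$, $32L$ copies of the test with score $J_k$.
\end{enumerate}
All indices have polynomially many digits.
The key and score circuits are built from the input circuits and arithmetic on indices, so the construction takes polynomial time.

Given $x$ in the cube, let the $J_k$ be fair, and let $A$ and $A'$ have mean $x_a$ under key $a$.
The cost is then $\sum_l|p_l(x)|$.

Conversely, fix any parameter.
Let $x_a$ and $x'_a$ be the means of $A$ and $A'$ under key $a$, and put
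\[
\Delta=\sum_a|x_a-x'_a|+\sum_k|\E J_k| .
\]
The bits $A,A'$ are independent given $(J_1,\dots,J_4)$.
Replacing $x'$ by $x$, and the law of $(J_1,\dots,J_4)$ by the uniform law, shows that the mean score in (T4) is within $\Delta$ of $p_l(x)/16$.
So (T4) costs at least $\sum_l|p_l(x)|-16L\Delta$ in total.
The tests (T5) and (T6) together cost at least $16L\Delta$.
The minimum cost therefore equals $\min_x\sum_l|p_l(x)|$, and the system is feasible exactly when the original equations are solvable.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cert}}]
\textbf{Part (a).}
Write $V=f_V(\Pa(V),\xi_V)$, where the $\xi_V$ are independent and uniform on $[0,1]$, and $f_V$ is the quantile function of the kernel for a fixed order on $\Dom_V$.
Equal rows of a kernel have equal quantile functions.
So the labels hold for $f_V$ pointwise, and they continue to hold under any change in the law of $\xi_V$.

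The quantities to be preserved form a vector of dimension $|\Dom_{\mathbf O}|+N+1$.
With the other noise laws fixed, this vector is the mean of a function of $\xi_V$ that takes finitely many values.
By Carath\'eodory's theorem, some law of $\xi_V$ on at most $|\Dom_{\mathbf O}|+N+2$ points gives the same mean.
Make this replacement for each $V$ in turn.

Now range over all noise vectors in the support, and over the unintervened model and the $|\Dom_X|$ interventions $do(x)$.
Each variable takes at most $N^*-1$ values.
Restrict each free latent domain to these values, keeping $y$ as well in the case of $Y$.
Compose its function $f_V$ with a fixed retraction onto the new domain.
This changes none of the quantities and preserves the labels.

Finally, pad each such domain to $N^*$ values.
The new values are never output, and all children treat them as one fixed old value.
Since labels mention only fixed variables, they still hold.

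\textbf{Part (b).}
By \eqref{eq:policy}, each pair $(M,y)$ with $P^M(\mathbf O)=P(\mathbf O)$ imposes one affine equation on $\pi\in\mathbb R^N$.
By part (a), small models already give all these equations.
Their coefficient vectors lie in $\mathbb R^{N+1}$, so some $N+1$ of them, possibly with repetitions, span all the others.

Imitability thus fails exactly when there are $N+1$ pairs $(M_i,y_i)$, with $M_i$ small and inducing $P(\mathbf O)$, such that the point $(P^{M_i}(y_i))_i$ lies outside the set
\[
\big\{(P^{M_i}(y_i\mid do(\pi)))_i:\pi\in\Pi\big\}.
\]
This set is compact and convex, and its support function at $(r_i)_i$ is the right side of \eqref{eq:cert}.
The claim follows by strict separation.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textbf{Lower bounds.}
Proposition~\ref{prop:reduction} and Lemma~\ref{lem:game} turn a test system, in polynomial time, into an instance that is imitable exactly when the system is infeasible.
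They also give the structural properties and the positive model claimed in the theorem.
With Proposition~\ref{prop:hn} we obtain $\Pi^0_1$-hardness, and $Z$ is the only free observed variable.
With Proposition~\ref{prop:etr} we obtain $\mathsf{co}\text{-}\sER$-hardness, with every variable a bit and only $Y$ latent.

\textbf{Upper bounds.}
Fix the observed domains.
By Lemma~\ref{lem:cert}, imitability fails for some $P(\mathbf O)$ on these domains exactly when $N+1$ small models with a common observational distribution satisfy \eqref{eq:cert}, for some $y_i$ and $r_i$.
This is an existential sentence over the reals, so it is decidable \cite{tarski}.
Enumerating the domain sizes of the free observed variables shows that non-imitability is recursively enumerable.
This proves (i).

If no observed variable is free, then $N$, $N^*$ and the number of joint configurations of a small model are at most $2^{\mathrm{poly}}$ in the input size.
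A nondeterministic real RAM guesses the kernels, the $y_i$ and the $r_i$.
By direct enumeration, in exponential time, it verifies that the kernels are stochastic and obey the labels, that the observational distributions agree, and that \eqref{eq:cert} holds.
By \cite[Lemma 2]{bdlz}, non-imitability is in $\sER$.
This proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:nocalc}}]
Such a proof system would make the imitable instances recursively enumerable, which a $\Pi^0_1$-complete set is not.
Hardness for coNEXP follows from $\mathsf{NEXP}\subseteq\sER$.
Membership in coNP would give $\mathsf{NEXP}\subseteq\mathsf{NP}$.
Membership in NP would give $\mathsf{coNEXP}\subseteq\mathsf{NP}$, and hence $\mathsf{NEXP}\subseteq\mathsf{coNP}\subseteq\mathsf{coNEXP}\subseteq\mathsf{NP}$.
Both contradict the nondeterministic time hierarchy theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:data}}]
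By Lemma~\ref{lem:cert}(a) and \eqref{eq:policy}, a policy imitates in all models inducing $P(\mathbf O)$ if and only if it does so in all small ones.
The set of such policies is therefore defined by a computable first-order formula over the reals with rational coefficients.
Quantifier elimination \cite{tarski} decides whether this set is empty, and produces an algebraic point in it if it is not.
\end{proof}

\end{document}
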